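# Nonparametric Estimation of the Sampling Densities of Algebraic Statistics under Log-Concave Disturbances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We estimate, from $n$ independent replications, the density of a $p$-dimensional statistic that is a semialgebraic function of polynomials in a log-concave random vector. The number and degrees of all the polynomials involved are bounded. Their coefficients are arbitrary, and so are the dimension and the log-concave law of the vector. The density is assumed only to exist. Once the class includes quadratic maps, the minimax $L^1$ risk is $n^{-\alpha+o(1)}$, where $\alpha=2/(p+5)$ for $p\ne2$ and $\alpha=5/18$ for $p=2$. The exponent does not depend on the degree. For scalar statistics of this kind, total variation distance is bounded by a constant times any power below $1/2$ of Kolmogorov distance, and no power above $1/2$ will do. The upper bounds apply to instrumental-variable estimators and t ratios, uniformly in the sample size and the strength of the instruments.

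## 1. Introduction

Most estimators and test statistics of linear econometrics are algebraic functions of a few sample moments, yet their exact densities are seldom available. Singh, Ullah and Carter (1985) proposed to simulate such a statistic and smooth the replications. Their theory gives the pointwise rate $n^{-s/(2s+p)}$ for a density with $s$ continuous derivatives. A sampling density, however, may be unbounded, and the location of its singularities is not known in advance. Their own experiment shows its shape changing sharply with the fit of the reduced form. That experiment also uses normal disturbances, although their paper argues against postulating parametric forms.

This leaves a basic question. How accurately can a sampling density be learned with no smoothness assumption and no parametric law for the disturbances, uniformly over the sample size and the parameters of the model? We determine the exponent of the best possible rate for algebraic statistics of jointly log-concave disturbances. The disturbances may be skewed, dependent and heteroskedastic.

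The closest earlier work concerns fractional smoothness. Following Nourdin and Poly (2013), Bogachev, Kosov and Zelenov (2018) showed that a nonconstant polynomial of degree $d$ in normal variables has a density with $1/d$ derivatives in $L^1$. For nondegenerate polynomial maps into $R^p$ they obtained every order below $1/(4p(d-1))$. Kosov (2018) extended the scalar result to log-concave vectors. The order $1/d$ is sharp, and it yields the rate $n^{-1/(d+2)}$ for a standardized scalar polynomial. We obtain $n^{-1/3+o(1)}$ for every degree, and also for ratios, roots and pretest statistics. Linear statistics are themselves log-concave, and their estimation is treated by Kim and Samworth (2016) and Kur, Dagan and Rakhlin (2019). I know of no earlier determination of the minimax exponent for nonlinear statistics of log-concave vectors of unrestricted dimension.

The proof joins two known tools. Localization reproduces any $k$ expectations under a log-concave law in dimension $k$. A theorem of Kane (2017) lets us confine the nearly critical values of a statistic to a thin set whose complexity does not depend on $k$. Together they show that the irregularities of the original density lie in a few thin sets. We magnify these sets and repeat the argument.

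Section 2 defines the class of densities and the estimator. Section 3 states the results and Section 4 proves them. Section 5 gives econometric applications.

## 2. The class of sampling densities and the estimator

A subset of a Euclidean space is *semialgebraic of complexity at most $M$* if it is a Boolean combination of sign conditions on at most $M$ real polynomials of degree at most $M$. The same term is applied to a map through its graph. Coefficients are unrestricted.

Let $X$ be a log-concave random vector in $R^T$, that is, one with a log-concave density on the affine hull of its support. An *algebraic statistic of complexity $D$* is

$$(2.1)\qquad S=g(u_1(X),\dots,u_D(X)),$$

where the $u_i$ are polynomials of degree at most $D$ and $g:R^D\to R^p$ is semialgebraic of complexity at most $D$. Let $\mathcal F(p,D)$ be the set of densities of all such statistics that have a density. Here $T$, $u$, $g$ and the law of $X$ all vary. We observe only $n$ independent copies of $S$, with empirical measure $P_n$.

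Define

$$(2.2)\qquad \beta=\begin{cases}2/(p+1),&p\ne2,\\ 5/8,&p=2,\end{cases}\qquad \alpha=\frac{\beta}{2\beta+1}=\begin{cases}2/(p+5),&p\ne2,\\ 5/18,&p=2.\end{cases}$$

Let $\mathcal G(L,M)$ consist of the integrable functions on $R^p$ of the form

$$(2.3)\qquad G(y)=\Big(\sum_{l=1}^L w_l(y)\Big)\sum_{i=1}^L c_i\,1\{y\in A_i\}.$$

The $c_i$ are real, the sets $A_i$ and the functions $w_l\ge0$ are semialgebraic of complexity at most $M$, and the sets $\{w_l>0\}$ are disjoint. We show in Section 4 that, for $L\ge2$, the sets $\{G>G'\}$ with $G,G'\in\mathcal G(L,M)$ have Vapnik–Chervonenkis (VC) dimension at most $C(p,M)L\log L$.

Put $L_n=\lceil n^{1/(2\beta+1)}\rceil$, and let $M_n\to\infty$ so slowly that $C(p,M_n)\le\log n$ for large $n$. Let $\mathcal G_n$ be a countable $L^1$-dense subset of $\mathcal G(L_n,M_n)$, and let $\mathcal A_n=\{\{G>G'\}:G,G'\in\mathcal G_n\}$. Following Yatracos (1985), take $\hat f$ to be the first member of $\mathcal G_n$ that comes within $1/n$ of minimizing

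$$(2.4)\qquad \sup_{A\in\mathcal A_n}\Big|\int_AG-P_n(A)\Big|.$$

This estimator uses neither $D$ nor $T$.

## 3. Rates of approximation and estimation

**Theorem 3.1.** For every $p$, $D$ and $\delta>0$ there are $M$ and $C$ such that, for all $L\ge1$ and $f\in\mathcal F(p,D)$,

$$(3.1)\qquad \inf_{G\in\mathcal G(L,M)}\|f-G\|_1\le CL^{-\beta+\delta}.$$

**Theorem 3.2.** For every $p$, $D$ and $\delta>0$ there is $C$ such that, for all $n$,

$$(3.2)\qquad \sup_{f\in\mathcal F(p,D)}E\|\hat f-f\|_1\le Cn^{-\alpha+\delta}.$$

**Theorem 3.3.** Let $D\ge\max(p,2)$. There is $c=c(p)>0$ such that, for all large $n$, every estimator $\tilde f$ satisfies

$$(3.3)\qquad \sup_{f\in\mathcal F(p,D)}E\|\tilde f-f\|_1\ge c\,n^{-\alpha}(\log n)^{-4}.$$

The bound already holds for quadratic maps of log-concave vectors of dimension $O(\log n)$.

**Remark 3.1.** For $p\ne2$ the exponent is the usual one for a twice differentiable density in dimension $p+1$. In this sense the singularities, the unknown law of the disturbances and their unlimited number together cost one dimension. The plane costs slightly more, since $5/18<2/7$.

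**Theorem 3.4.** Let $f,f'\in\mathcal F(1,D)$ have distribution functions $F,F'$. For $0<\delta<1/2$,

$$(3.4)\qquad \|f-f'\|_1\le C(D,\delta)\,\|F-F'\|_\infty^{1/2-\delta}.$$

If $D\ge2$, no such inequality holds with an exponent above $1/2$.

**Remark 3.2.** Suppose that $p\ge2$ and $0\le S_1\le1$. Replace $\hat f$ by its positive part on $[0,1]\times R^{p-1}$. For a function $0\le\varphi\le1$, let $m$ and $\hat m$ be the conditional means of $\varphi(S_1)$ given the other coordinates under $f$ and $\hat f$, with $0/0=0$. Then
$$(m-\hat m)\int f\,dy_1=\int(\varphi-\hat m)(f-\hat f)\,dy_1.$$
Hence the plug-in conditional mean and conditional variance also converge at the rate (3.2), in $L^1$ of the marginal law.

**Remark 3.3.** The upper and lower bounds agree in the exponent only. The constants in the upper bounds are not explicit, and no efficient algorithm for (2.4) is claimed.

## 4. Proofs of the Theorems in Section 3

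We call a set or map *tame* if it is semialgebraic with bounded complexity and ambient dimension. These bounds, and the constants $c$ and $C$, may depend on $p$, $D$ and auxiliary exponents. Unless stated otherwise, they do not depend on $T$, on coefficients, on the law of $X$, or on the small parameter $\eta$. We write $\partial F$ for a Jacobian matrix, $|A|$ for the operator norm, and $\sigma(A)=\min_{|a|=1}|a'A|$. The standard normal law is $\gamma$, and $\|\cdot\|$ is the norm of $L^2(\gamma)$.

### 4.1 Known results

**(A) Semialgebraic sets** (van den Dries 1998; Basu, Pollack and Roy 2006). Boolean operations and projections preserve tameness, and tame surjections have tame sections. A tame map is $C^1$ off a closed tame null set. A tame function of one variable is $C^1$ and monotone on each of boundedly many intervals. Finite tame sets have bounded cardinality, and tame families have bounded VC dimension. Given $r$ tame subsets of a cube, cylindrical decomposition splits the cube, up to a null set, into at most $Cr^C$ open tame cells, each inside or disjoint from each given set.

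We use three consequences.

- The length of a one-dimensional fibre of a bounded tame set is a tame function of the base point.
- The domain of a tame map with nonzero Jacobian determinant splits, up to a null set, into boundedly many open tame pieces on which the map is injective. To see this, order each fibre lexicographically.
- If $E\subset[0,1]^p$ is tame, its sup-norm $\eta$-neighbourhood $E^\eta$ in the cube has volume at most $\operatorname{vol}E+C\eta$. To see this, thicken one coordinate at a time.

**(B) Log-concave laws** (see Lovász and Vempala 2007; Kim and Samworth 2016). Log-concavity is preserved by affine maps, restriction to convex sets and weak limits. In a fixed dimension, the isotropic log-concave densities (mean zero, identity covariance) satisfy $c1\{|x|\le c\}\le\rho(x)\le Ce^{-c|x|}$. Their laws thus form a weakly compact set on which all moments are continuous.

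**(C) Polynomials** (Carbery and Wright 2001). If $\nu$ is log-concave and $P$ has degree at most $d$ and unit $L^2(\nu)$ norm, then $\nu(|P|\le t)\le C_dt^{1/d}$ and $\|P\|_{L^r(\nu)}\le C_{d,r}$ for $r<\infty$.

**(D) Kane's decomposition** (Kane 2017; Proposition 11 of arXiv:1204.0543, with $c=1/6$). Suppose that $P$ has degree $d$, $\|P\|\le1$, $0<\varepsilon<1$ and $\gamma(|\nabla P|<\varepsilon)>\varepsilon^N$. Then

$$(4.1)\qquad P=\sum_{i\le C}a_ib_i+w+r.$$

The polynomials $a_i,b_i,w$ have degree below $d$, with $\|a_i\|\|b_i\|\le C\varepsilon^{-1/6}$ and $\|w\|\le C\varepsilon^{-1/6}$. The remainder $r$ is the degree-$d$ Hermite component of $P-\sum a_ib_i$, and $\|r\|\le C\varepsilon^{5/6}$. The constant depends only on $d$ and $N$.

### 4.2 Reduction of dimension and choice of coordinates

The first lemma is a form of the localization method of Gromov and Milman (1987) and Lovász and Simonovits (1993); see also Fradelizi and Guédon (2006). We prove it because we need Borel test functions.

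**Lemma 4.1.** Let $X$ be log-concave and let $\varphi_1,\dots,\varphi_k$ be Borel functions with $E|\varphi_j(X)|<\infty$. There are an isotropic log-concave $X'$ in $R^k$ and an affine map $A$ with $E\varphi_j(AX')=E\varphi_j(X)$ for all $j$.

*Proof.* It suffices to match the expectations by a log-concave law whose support has dimension at most $k$. One can then standardize it and add unused normal coordinates. We may assume that the law $\mu$ of $X$ has a density on $R^T$ with $T>k$.

Choose any $k+1$ coordinates. By the Borsuk–Ulam theorem, some hyperplane involving only these coordinates bisects $\mu$ and all the signed measures $\varphi_j\mu$. Repeat inside each resulting cell, cycling through all choices of coordinates. Let $\mu_{i,x}$ be $\mu$ conditioned on the cell containing $x$ at stage $i$, and let $\nu_x$ be the conditional law given all stages. By martingale convergence, for almost every $x$ we have $\mu_{i,x}\to\nu_x$ weakly and $\int\varphi_j\,d\nu_x=\int\varphi_j\,d\mu$. Also $\nu_x$ is log-concave and is carried by every cell containing $x$.

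If its support had dimension above $k$, its projection on some $k+1$ coordinates would have a density. Weak convergence to a law with a density is uniform over half-spaces. But infinitely many stages provide a half-space in these coordinates with $\mu_{i,x}$-mass $1/2$ and $\nu_x$-mass $1$. This is a contradiction. □

A *chart* $(Y,\psi)$ is a tame $C^1$ diffeomorphism $\psi$ from an open set $Y\subset R^p$ onto an open subset of $(0,1)^p$.

**Lemma 4.2.** Let $S$ have density $f\in\mathcal F(p,D)$. There are boundedly many charts, with disjoint domains carrying all the mass of $f$, such that for every Borel set $A$

$$(4.2)\qquad P(S\in Y,\ \psi(S)\in A)\le C(\operatorname{vol}A)^a.$$

The exponent $a>0$ and all bounds depend only on $p$ and $D$.

*Proof.* We may assume that $X$ has a density. We begin with an algebraic fact:

(4.3) Polynomials of degree at most $b$ with transcendence degree $r$ span a space of dimension at most $\binom{b+r}{r}$.

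Indeed, their Jacobian matrix has maximal rank $r$. Take a point of that rank and an affine $r$-plane through it on which the rank is still $r$. By the constant rank theorem, every value taken near the point is taken on the plane. Restriction to the plane is therefore injective on the span, which proves (4.3).

Let $r\ge1$ be the transcendence degree of $u$. Choose $j$, and then $b$, so that with $d=jD$
$$N:=\binom{j+r}{r}>\binom{d+r-1}{r-1},\qquad \binom{b+r}{r}>\binom{bd+r-1}{r-1}.$$
Take the monomials of degree at most $j$ in $r$ algebraically independent components of $u$, and orthonormalize them under the law of $X$. This gives $e=(e_1,\dots,e_N)$, of degree at most $d$. For an $r$-element index set $I$, let $\lambda_I$ be the least eigenvalue of the second moment matrix of the monomials of degree at most $b$ in $e_I$.

Let $k-1$ be the number of monomials of degree at most $2b$ in $N$ variables. Consider the pairs $(\nu,\tilde e)$ in which $\nu$ is isotropic log-concave on $R^k$ and $\tilde e$ consists of $N$ orthonormal polynomials of degree at most $d$. By (B), these pairs form a compact set. By (4.3), some $r$ components of $\tilde e$ are algebraically independent. Hence $\max_I\lambda_I\ge c$ on this set. By Lemma 4.1, the moments of $e(X)$ up to order $2b$ are those of such a pair. Fix $I$ with $\lambda_I\ge c$, and put $v=e_I$.

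For every pair with $\lambda_I\ge c$, (4.3) shows that $\tilde e_I$ is algebraically independent. By compactness, some $r\times r$ minor of $\partial\tilde e_I$ has $L^2(\nu)$ norm at least $c$. Apply (C) where this minor is at most $t$ in absolute value. Elsewhere change variables in its $r$ coordinates, using (A) and (B). For $0<t<1$ this gives
$$\nu(\tilde e_I\in A)\le Ct^{1/(rd)}+Ct^{-1}\operatorname{vol}A.$$
Apply Lemma 4.1 once more, to the moments and to $1\{v\in A\}$. It follows that $P(v(X)\in A)\le C(\operatorname{vol}A)^a$ for some $a>0$.

By (4.3), each $u_i$ satisfies a nonzero polynomial relation of bounded degree with $v$. For almost every value of $v$, this relation leaves boundedly many possible values of $u_i$. Hence, almost surely, $S$ equals one of boundedly many tame functions $G_l(v)$. Apply $x\mapsto(1+x/(1+|x|))/2$ to each coordinate of $v$. We may then assume that $v\in(0,1)^r$. By Chebyshev's inequality, the last probability bound persists with a smaller $a$.

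Write $\operatorname{Jac}G=\det(\partial G\,\partial G')^{1/2}$. Let $Y_0$ be the set of values $G_l(z)$ at points near which $G_l$ is $C^1$; it carries all the mass of $f$. For $y\in Y_0$, let $m(y)$ be the infimum of $\operatorname{Jac}G_l(z)$ over such points with $G_l(z)=y$. A tame selection $(l(y),s(y))$ of these points satisfies $\partial G_l\,\partial s=\mathrm{Id}$ almost everywhere. The Cauchy–Binet and area formulas give
$$1\le\operatorname{Jac}G_{l(y)}(s(y))\sum_{|I|=p}|\det\partial s_I(y)|,\qquad \int|\det\partial s_I|\le C.$$
Selecting points with $\operatorname{Jac}<t$ shows that $\operatorname{vol}\{m<t\}\le Ct$. Thus $m>0$ almost everywhere.

Now select points with $\operatorname{Jac}\le2m(y)$. Split $Y_0$, up to a null set, into open pieces $Y$ on which a fixed $I$ gives the largest minor and $\psi=s_I$ is $C^1$ and injective. Then $\operatorname{Jac}(\psi\circ G_l)\ge c$ almost everywhere on $G_l^{-1}(Y)$, for every $l$. Changing variables in $p$ coordinates with the largest minor gives $\operatorname{vol}(\psi\circ G_l)^{-1}(A)\le C\operatorname{vol}A$. This proves (4.2). □

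### 4.3 Nearly critical values

The next lemma is a variant of the decompositions of Kane (2017) and Diakonikolas et al. (2024). The induction over a well-ordered set follows Kane's method.

**Lemma 4.3.** Given $d,\ell,B$, there are $M$ and $\eta_0$, independent of the number of variables, with the following property. Let $\eta<\eta_0$, and let $e_1,\dots,e_\ell$ be polynomials of degree at most $d$ and norm at most one. Then there are polynomials $q_1,\dots,q_m$ of degree at most $d$ and norm at most one, with $1\le m\le M$, and polynomials $H_i$ of degree at most $M$, such that

$$(4.4)\qquad \gamma(\sigma(\partial q)<\eta)\le\eta^B,\qquad \|e_i-H_i(q)\|\le\eta^B.$$

*Proof.* Put $\theta_i=\eta^{4^{-i}}$. Consider lists of integer pairs $(d_i,b_i)$, $i\le\ell$, with $d\ge d_1\ge\dots\ge d_\ell\ge1$ and $b_i\ge0$. For each list we prove the assertion for $\deg e_i\le d_i$, with the second bound in (4.4) replaced by $\theta_i^{b_i}$. Order the lists by comparing their entries of degree $d$, first by number and then lexicographically in the $b_i$. Break ties by the entries of degree $d-1$, and so on. This is a well-ordering, and we use induction on it.

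For the empty list take $q=x_1$. If some $b_i=0$, take $H_i=0$ and delete that entry; the later accuracy requirements only become stronger. If $q=e$ satisfies the first bound in (4.4), we are done.

Otherwise, by (C) and $E_\gamma|\nabla e_i|^2\le d$, with probability above $\eta^B/2$ we have both $\sigma(\partial e)<\eta$ and $|\partial e|\le\theta_\ell^{-1/2}$. An $\eta$-net of the sphere then supplies a fixed unit vector $a$ for which
$$|a'\partial e|\le2\eta\theta_\ell^{-1/2},\qquad|\partial e|\le\theta_\ell^{-1/2}$$
with probability at least $\eta^{B+\ell+1}$. Let $i$ be the first index with $|a_i|\ge\theta_i$, and put $P=\sum_{l\ge i}a_le_l$. The omitted coefficients are below $\theta_{i-1}=\theta_i^4$. Hence $|\nabla P|<\theta_i^3$ on this event.

Apply (4.1) to $P/\sqrt\ell$ with $\varepsilon=\theta_i^3$. If $\deg P<d_i$, treat all of $P$ as the lower-degree term instead. Solving for $e_i$ gives
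$$e_i=\tfrac12\theta_ie_i'+R,\qquad \deg e_i'\le d_i,\quad\|e_i'\|\le1.$$
Here $R$ is a quadratic polynomial, with coefficients at most $\eta^{-1}$, in the $e_l$ with $l>i$ and in boundedly many new polynomials. The new polynomials have norm at most one and degree below $d_i$.

Form a new list as follows. Keep the entries before $i$. Replace $e_i$ by $e_i'$ and $b_i$ by $b_i-1$. Insert the new polynomials in order of degree, and give each position $l>i$ the exponent $4^l(b_i+2)$. The new list precedes the old one. Substituting its approximations and using (C) for products, we approximate $e_i$ within $\theta_i^{b_i}/2+C\eta^{b_i+1}\le\theta_i^{b_i}$. The exponents at positions $l>i$ may be raised further, so that the original requirements on the later $e_l$ are met as well. Each list has finitely many possible successors, so $M$ and $\eta_0$ can be chosen uniformly. □

The following estimate is of the type of Yomdin's (1983) quantitative Sard theorem. Its point is that $M$ does not depend on the dimension. The selection argument is familiar from Kurdyka (1998).

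**Lemma 4.4.** Let $S=g\circ u:R^k\to[0,1]^p$ have complexity $D$, and let $B$ be given. There is $M=M(p,D,B)$ such that, for $\eta<\eta_0(p,D,B,k)$, some set $E\subset[0,1]^p$ of complexity at most $M$ and volume at most $M\eta$ satisfies

$$(4.5)\qquad \gamma\{x:S(x)\notin E,\ \sigma(\partial S(x))\le\eta^4\}\le\eta^B.$$

*Proof.* The condition $g_i(u)>y$ is a Boolean combination of sign conditions on boundedly many polynomials in $(u,y)$, of bounded degree $b$. Let $e$ be an $L^2(\gamma)$-orthonormal basis for the polynomials of degree at most $b$ in $u(x)$. Each sign condition then concerns an expression $c(y)'e(x)$, with $c$ polynomial in $y$. Apply Lemma 4.3 to $e$, with $d=bD$ and a large exponent $B'$.

Let $G_i(z)$ be the length of the set of $y\in[0,1]$ for which the Boolean formula holds with $H(z)$ in place of $e(x)$. The complexity of $G$ does not depend on $k$. For fixed $y$, a sign can change under this substitution only if $c(y)\ne0$ and $|c(y)'e|\le|c(y)||e-H(q)|$. By (C) and (4.4), this has probability at most $C\eta^{B'/(2d)}$. Integration over $y$ gives
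$$E_\gamma|S-G\circ q|\le C\eta^{B'/(2d)}.$$

A component $\Delta$ of $S-G\circ q$ has boundedly many monotone pieces on each coordinate line. Hence, with a constant that may depend on $k$,
$$\gamma(|\Delta|\le t,\ |\partial_j\Delta|>\sqrt t)\le C\sqrt t.$$
Take $t=\eta^{B'/(4d)}$, with $B'$ large in terms of $B$ and $d$. Outside a set of probability $\eta^B$, we then have
$$|S-G\circ q|\le\eta,\quad|\partial S-\partial(G\circ q)|\le\eta^4,\quad\sigma(\partial q)\ge\eta,\quad|q|<\eta^{-1}.$$
Since $q$ is a submersion at these points, we may also assume that $G$ is $C^1$ near $q(x)$.

Let $E_0$ be the set of values $G(z)$ for which $|z|<\eta^{-1}$, $G$ is $C^1$ near $z$, and $\sigma(\partial G(z))\le\eta^2$. Choose a tame selection $s(y)$ of such points. Almost everywhere on $E_0$ we have $\partial G\,\partial s=\mathrm{Id}$, and so $|\partial s|\ge\eta^{-2}$. Piecewise monotonicity along coordinate lines gives $\int_{E_0}|\partial s|\le C\eta^{-1}$. Thus $\operatorname{vol}E_0\le C\eta$, with $C$ independent of $k$.

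Take $E=E_0^\eta$. If $S(x)\notin E$ and $x$ is not exceptional, then $G(q(x))\notin E_0$. Therefore $\sigma(\partial S)\ge\eta^3-\eta^4>\eta^4$. □

### 4.4 The density away from a few thin sets

Call a function *elementary* if it has the form

$$(4.6)\qquad a(y)=J(y)\,1\{y\in A,\ \Phi(y)\in K\},\qquad J=|\det\partial\Phi|.$$

Here $A\subset(0,1)^p$ is open and $K\subset[-1,1]^p$ is any convex set, possibly empty. The map $\Phi:A\to R^p$ is injective, $C^1$ and of complexity at most $M$, with $J\le\Lambda$ and $|\partial\Phi|\le\Lambda$. Let $\mathcal H(M,\Lambda)$ be the convex hull of the functions $\Lambda a$.

**Lemma 4.5.** Let $S$ be an algebraic statistic of complexity $D$ with values in $[0,1]^p$, whose law has a density $f$ on the open cube. Given $B$, there are $M$ and $\eta_0$, depending only on $p,D,B$, with the following property. For $\eta<\eta_0$ with $1/\eta$ an integer, there are at most $M\log(1/\eta)$ sets, each of complexity at most $M$ and volume at most $M\eta$, such that

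$$(4.7)\qquad \inf_{H\in\mathcal H(M,\Lambda)}\int_Q|f-H|\le2\eta^B,\qquad\Lambda=\eta^{-5p},$$

for every open grid cube $Q$ of side $\eta$ that is not contained in one of them.

*Proof.* Let $M_0$ be the constant of Lemma 4.4 for the exponent $B+1$. Let $\mathcal E$ be the family of subsets of the cube with complexity at most $M_0$ and volume at most $M_0\eta$. The collections $\{Q:Q\cap E=\emptyset\}$, $E\in\mathcal E$, have bounded VC dimension. By the net theorem of Haussler and Welzl (1987), there is $k=k(p,M_0)\ge p$ such that:

(4.8) Every nonempty collection of grid cubes has a subcollection of at most $k$ cubes such that any $E\in\mathcal E$ meeting all of the subcollection meets at least half of the collection.

We fix $k$ now, and afterwards take $M$ large in terms of $k$. Call $Q$ *bad* if (4.7) fails. We claim that any $k$ or fewer bad cubes all meet a single member of $\mathcal E$.

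By the Hahn–Banach theorem, each bad $Q$ has a Borel function $\varphi_Q$, bounded by one in absolute value and zero off $Q$, with

$$(4.9)\qquad E\varphi_Q(S)>\sup_{H\in\mathcal H(M,\Lambda)}\int\varphi_QH+2\eta^B.$$

By Lemma 4.1, we can replace $X$ by an isotropic log-concave vector in $R^k$ without changing the left sides for the chosen cubes. The complexity of the statistic is still $D$. Divide the new vector by $R=C\log(1/\eta)$, absorbing this factor into $u$. By (B), its density $\rho$ is at most $CR^k$ and has mass at most $\eta^B$ outside $(-1,1)^k$.

Apply Lemma 4.4 to obtain $E\in\mathcal E$. Let $U$ be the open subset of $(-1,1)^k$ on which $S$ is locally $C^1$, $S\in(0,1)^p$ and $\sigma(\partial S)>\eta^4$. On $(-1,1)^k$, $\rho$ is at most $CR^k$ times the normal density. So if $Q\cap E=\emptyset$, the event $\{S\in Q,\ x\notin U\}$ has probability at most $\eta^B+CR^k\eta^{B+1}\le2\eta^B$.

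Split $U$, up to a null set, into boundedly many open pieces. On each, require that a fixed set $I$ of $p$ coordinates gives the largest minor of $\partial S$, and that $x\mapsto(S(x),x_{I^c})$ is injective. By Cramer's rule, $\sigma(\partial_IS)\ge c\eta^4$. For fixed $t=x_{I^c}$, the inverse $x_I=\Phi_t(y)$ is tame on an open set $A_t$. It satisfies $|\partial\Phi_t|\le\Lambda$ and $J_t\le\Lambda$ for small $\eta$. The piece contributes to the law of $S$ the density
$$\int_{[-1,1]^{k-p}}\int_0^{CR^k}J_t(y)\,1\{y\in A_t,\ \rho(\Phi_t(y),t)>\lambda\}\,d\lambda\,dt.$$
The superlevel sets of $\rho(\cdot,t)$ are convex, so each integrand is elementary. The total mixing weight over all pieces is at most $CR^k\le\Lambda$. Thus (4.9) is impossible when $Q\cap E=\emptyset$. This proves the claim.

By (4.8), some $E\in\mathcal E$ meets at least half of the bad cubes. Remove those cubes and repeat. After $O(\log(1/\eta))$ steps, every bad cube meets one of the selected sets $E$, and hence lies in $E^\eta$. These neighbourhoods have the required properties by (A). □

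The next lemma uses Maurey's sampling argument (Pisier 1981), applied scale by scale to an approximation of convex sets of the kind studied by Dudley (1974). Subtracting a coarse approximation before sampling goes back to Makovoz (1996).

**Lemma 4.6.** Let $\Lambda\ge1$ and $L\ge2$. Every $H\in\mathcal H(M,\Lambda)$ is within $C\Lambda^2L^{-\beta}\log L$ in $L^1$ of a linear combination of at most $CL\log L$ indicators of tame sets. The bounds depend only on $p$ and $M$.

*Proof.* We first approximate a convex set $K\subset[-1,1]^p$, which we may assume has interior. By John's theorem, an affine image of $K$ lies between the centred balls of radii $1$ and $p$. Its gauge $N$ is convex and 1-Lipschitz, with values in $[1/p,\sqrt p]$ on the boundary of $[-1,1]^p$. On each face, the Hessian of $N$ is a positive semidefinite measure of bounded mass.

Divide each face into $2^{j(p-1)}$ dyadic cubes. On each, take a best $L^1$ affine approximation to $N$, clipped to $[1/p,\sqrt p]$. By the second-order Poincaré inequality, the total $L^1$ error is at most $C4^{-j}$. Use this approximation as a gauge on the cones over the cubes, and undo the affine map. The resulting set $K_j$ is a disjoint union of $O(2^{j(p-1)})$ tame sets, and $\operatorname{vol}(K\triangle K_j)\le C4^{-j}$. Put $K_{-1}=\emptyset$. Since the dyadic partitions are nested,

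$$(4.10)\qquad 1_{K_j}-1_{K_{j-1}}=\sum_{i\le N_j}\pm1_{K_{ji}},\qquad N_j=C2^{j(p-1)},\qquad\sum_i\operatorname{vol}K_{ji}\le C4^{-j},$$

with tame $K_{ji}$.

Write $H=\Lambda\,Ea$ for a random elementary function $a$. Let $a_j$ be (4.6) with $K_j$ in place of $K$. The area formula gives $\|a-a_j\|_1\le C4^{-j}$. Take $i$ uniform on $\{1,\dots,N_j\}$ and $V$ uniform on $(0,1)$, independently of $a$ and of each other, and put
$$\xi_j=\pm N_j\Lambda\,1\{y\in A,\ J(y)>\Lambda V,\ \Phi(y)\in K_{ji}\}.$$
Then $E\xi_j=E(a_j-a_{j-1})$ and $E\|\xi_j\|_2^2\le C\Lambda2^{j(p-3)}$. Hence some average of $L$ realizations approximates $E(a_j-a_{j-1})$, in $L^2$ and so in $L^1$, within

$$(4.11)\qquad C\big(\Lambda2^{j(p-3)}/L\big)^{1/2}.$$

For $p\ge3$, use the levels $0\le j\le j_1$, where $2^{j_1}\asymp L^{1/(p+1)}$. Both (4.11) and the truncation error $4^{-j_1}$ are then at most $C\Lambda^{1/2}L^{-2/(p+1)}$.

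For $p\le2$, note that $\beta=(p+3)/(4p)$. Choose $2^{j_0}\asymp L^{1/(2p)}$ and put $h=4^{-j_0}$. For the levels $j_0<j\le\lceil\log_2L\rceil$, (4.11) is at most $C\Lambda^{1/2}L^{-\beta}$. The truncation error is $O(L^{-2})$. It remains to approximate $Ea_{j_0}$.

The function $a$ has total variation at most $C\Lambda$. To see this, first replace $1_K$ by a mollification $\chi$. The variation of $J1_A$ and the jumps at the boundary of $A$ contribute at most $C\Lambda$ on each coordinate line, by (A). The remaining contribution is at most
$$\int_AJ\,|\partial\Phi|\,|\nabla\chi\circ\Phi|\le\Lambda\int|\nabla\chi|\le C\Lambda,$$
because $K$ has bounded perimeter. Passing to the limit proves the bound. Consequently $\|a_{j_0}(\cdot+s)-a_{j_0}\|_1\le C\Lambda h$ whenever $|s|_\infty\le h$.

Put $\xi=\Lambda1\{a_{j_0}>\Lambda V\}$, so that $E\xi=Ea_{j_0}$ and $E\|\xi(\cdot+s)-\xi\|_2^2\le C\Lambda^2h$. If $\Pi$ denotes averaging over grid cubes of side $h$, it follows that $E\|\xi-\Pi\xi\|_2^2\le C\Lambda^2h$. Approximate $E\xi$ by $\Pi E\xi$ plus an average of $\lceil L2^{-j_0(p-1)}\rceil$ realizations of $\xi-\Pi\xi$. The error is at most
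$$C\Lambda\big(2^{j_0(p-3)}/L\big)^{1/2}\le C\Lambda L^{-\beta}.$$
The realizations of $\xi$ use $O(L)$ tame sets in all, and the terms involving $\Pi$ use $h^{-p}=O(L)$ cubes. Summing over levels and multiplying by $\Lambda$ completes the proof. □

### 4.5 The upper bounds

**Proof of Theorem 3.1.** Fix a small $\kappa>0$ and $B\ge\beta/\kappa$. For large $L$, take $\eta=1/\lceil L^\kappa\rceil$. Start with the charts of Lemma 4.2, and perform the following round on each current chart $(Y,\psi)$.

Apply Lemma 4.5 to the algebraic statistic that equals $\psi(S)$ when $S\in Y$ and equals $0$ otherwise. By cylindrical decomposition, split the unit cube into at most $(\log L)^C$ tame cells. Each cell is either disjoint from all the exceptional sets or contained in one of them.

A cell of the first kind is *finished*. Up to a null set, it is covered by grid cubes satisfying (4.7). On each of these cubes apply Lemma 4.6, restrict the approximation to the cell and to $\psi(Y)$, and pull it back by $\psi$. This gives a function of the form (2.3), with weight $|\det\partial\psi|$ on the preimage of the cell.

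A cell $E$ of the second kind has volume at most $C\eta$, and we magnify it. Put $\zeta=\eta^{1/(p+1)}$ and $E_p=E$. Recursively, let $E_{i-1}\subset[0,1]^{i-1}$ consist of the points over which the fibre of $E_i$ has length above $\zeta$. Then $\operatorname{vol}E_{i-1}\le\operatorname{vol}E_i/\zeta$. Thus $E_1$ has length at most $C\zeta^2$, and $E_0$ is empty.

For $y\in E$, take the largest $i$ with $(y_1,\dots,y_{i-1})\notin E_{i-1}$. Then $(y_1,\dots,y_i)\in E_i$. Replace $y_i$ by
$$\zeta^{-1}\operatorname{length}\{t\le y_i:(y_1,\dots,y_{i-1},t)\in E_i\}.$$
Up to a null set, this splits $E$ into at most $p$ charts with Jacobian determinant exactly $\zeta^{-1}$. Their compositions with $\psi$ are the charts of the next round.

Stop after $s=\lceil B(p+1)/a\rceil$ rounds, where $a$ is the exponent in (4.2). This number does not depend on $L$, so all complexities remain bounded and there are at most $(\log L)^C$ cells in all. Each unfinished piece has volume at most $\zeta^s$ in its initial chart. By (4.2), its probability is at most $C\eta^B$. We approximate $f$ by zero there.

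The preimages of the finished cells are disjoint, so the pieces combine into one function of the form (2.3). It has at most $\eta^{-p}L(\log L)^C\le L^{1+2p\kappa}$ terms. Its error is at most
$$(\log L)^C\,\eta^{-p}\big(\eta^{-10p}L^{-\beta}+\eta^B\big)\le L^{-\beta+12p\kappa}$$
for large $L$. Taking $\kappa$ small and renaming the number of terms proves (3.1). Bounded $L$ is covered by $G=0$. □

**Proof of Theorem 3.2.** We first verify the VC bound of Section 2. A pair $G,G'$ is described by $O(L)$ real parameters and one of $C^L$ choices of Boolean formulas. Fix $N$ points. Their memberships in the sets $A_i$ and $\{w_l>0\}$ are decided by the signs of $O(LN)$ polynomials of bounded degree in the parameters. By the bound of Warren (1968) on sign patterns, there are at most $(CN)^{CL}$ membership patterns.

Given such a pattern, the condition $G>G'$ at a point compares two expressions, each a single tame weight times a linear form in the coefficients. It is therefore decided by boundedly many further polynomials of bounded degree. So there are at most $(CN)^{CL}$ traces on the $N$ points, and the VC dimension is at most $CL\log L$.

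Let $\Delta_n=\sup_{A\in\mathcal A_n}|P_n(A)-\int_Af|$. For $G\in\mathcal G_n$, the definition (2.4) gives
$$\|\hat f-G\|_1\le2\sup_{A\in\mathcal A_n}\Big|\int_A(\hat f-G)\Big|\le4\|G-f\|_1+4\Delta_n+2/n.$$
The VC inequality (Devroye and Lugosi 2001) gives $E\Delta_n\le C(L_n/n)^{1/2}\log n$. For large $n$, $M_n$ exceeds the constant $M$ of Theorem 3.1, and so
$$E\|\hat f-f\|_1\le CL_n^{-\beta+\delta}+C(L_n/n)^{1/2}\log n.$$
This proves (3.2). For the remaining $n$, the same comparison with $G$ close to $0$ bounds the risk by a constant. □

### 4.6 The lower bound and the comparison of distances

**Proof of Theorem 3.3.** We first show that quadratic statistics can imitate arbitrary mixtures of densities with a jump along a smooth surface. The use of many flat regions at different heights recalls Whitney's (1935) counterexample on critical values.

Let $\chi_0$ be smooth and even, with values in $[0,1]$, equal to $0$ on $[-1/4,1/4]$ and to $1$ outside $[-1/2,1/2]$. For $Z\in R^k$ put $\chi(Z)=\prod_i\chi_0(kZ_i)$. For standard normal $Z$, $\chi$ is independent of $\operatorname{sign}Z$, and $P(\chi=1)\ge0.6$.

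For each $\epsilon\in\{-1,1\}^k$, take a smooth function $g_\epsilon:R^{p-1}\to[-1,5]$ whose first two derivatives are bounded by a fixed constant. With $\lambda=ck^{-3}$, the smooth function $\Gamma(z,Z)=\lambda\chi(Z)g_{\operatorname{sign}Z}(z)$ has Hessian of norm at most one. Therefore the density on $(z,Z,s)$ proportional to
$$e^s\,1\{s\le\Gamma(z,Z)-(|z|^2+|Z|^2)/2\}$$
is log-concave. Consider the quadratic statistic $S=(z,\tau)$, where $\lambda\tau=s+(|z|^2+|Z|^2)/2$. Its density is proportional to

$$(4.12)\qquad \omega(z,\tau)\,P\{\tau\le\chi g(z)\},\qquad\omega(z,\tau)=\lambda e^{\lambda\tau}\phi(z).$$

Here $\phi$ is the normal density, and $g$ is uniform on the list $(g_\epsilon)$ and independent of $\chi$. The normalizing constant lies in $[e^{-\lambda},e^{5\lambda}]$.

Now let $g$ have any distribution on such functions, and fill the list with $2^k$ independent draws. The expected $L^1$ error in (4.12) is at most $C2^{-k/2}$. With $k=\lceil4\log_2n\rceil$, every normalized density (4.12) is thus within $Cn^{-2}$ of the density of a quadratic statistic. This changes the law of $n$ observations by $O(1/n)$ in total variation. It suffices to prove the lower bound for the densities (4.12), using a loss bounded by one.

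Let $h$ be small, with $h^{-1/2}$ an integer. Divide $[0,1]^{p-1}$ into cubes $Q$ of side $\sqrt h$. On each, place a smooth bump $b_Q$ with $0\le b_Q\le h$ and bounded first and second derivatives, equal to $h$ on the central cube of half the side. For $p=1$ there is one bump, the constant $h$.

Take intercepts $a\in h\mathbb Z\cap[0,2)$. Take slopes $b\in\sqrt h\,\mathbb Z\cap[0,1]$ if $p=2$, and only $b=0$ otherwise. Let $m$ be the number of slopes. Put $\ell_{ab}(z)=a+bz_1$ on the unit cube, extended by replacing $z_1$ with a fixed smooth function that has values in $[-1,2]$ and bounded derivatives. To each $j=(a,b,Q)$ attach a parameter $\theta_j\in[0,1]$ and the plate
$$\Pi_j=\{(z,\tau):\ell_{ab}(z)<\tau\le\ell_{ab}(z)+b_Q(z)\}.$$

With probability $1/2$, let $g\equiv5$. Otherwise choose $(a,b)$ uniformly, and add each $b_Q$ to $\ell_{ab}$ independently with probability $\theta_{abQ}$. The bumps have disjoint supports, so the resulting density is

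$$(4.13)\qquad f_\theta=c_\theta^{-1}\Big(F_0+\sum_j\theta_j\Delta_j\Big),\qquad\Delta_j(z,\tau)=w\,\omega(z,\tau)\,P\{\chi>0,\ (z,\tau/\chi)\in\Pi_j\}.$$

Here $w\asymp h/m$ and $c_\theta\asymp1$. All the $\Delta_j$ are supported in $[0,1]^{p-1}\times[0,4]$, where $f_\theta\asymp\lambda$.

Let $W$ be the set of points $(z,\tau)$ with $z$ in a central cube and $1<\tau<2$. Its volume is bounded below. Each $y\in W$ lies in exactly one plate of each slope. Let the vector $v$ equal $c_0/\sqrt m$ at these $m$ plates and zero elsewhere, where $c_0$ is a small constant. Put $\Delta=\sum v_j\Delta_j$. Then
$$\Delta(y)\ge c\lambda w\sqrt m,\qquad\int\Delta\le C\lambda w\sqrt m\,h^{(p+1)/2}.$$

Each plate has volume at most $h^{(p+1)/2}$. When $p=2$, two plates whose slopes differ by $i\sqrt h$ overlap in area at most $h^{3/2}/i$, as in Córdoba (1977). Summing the overlaps, and applying Minkowski's inequality to the average over $\chi$, gives
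$$\|\Delta\|_2^2\le C\lambda^2w^2h^{(p+1)/2}\log(1/h).$$
Since $f_{\theta+v}-f_\theta=(\Delta-f_\theta\int\Delta)/c_{\theta+v}$, we obtain for small $h$

$$(4.14)\qquad f_{\theta+v}(y)-f_\theta(y)\ge2\varrho:=\frac{c\lambda h}{\sqrt m},\qquad\int\frac{(f_{\theta+v}-f_\theta)^2}{f_\theta}\le\frac{Ch^{(p+5)/2}\log(1/h)}{m^2}.$$

Choose $h\asymp(n\log n)^{-2/(p+5)}$ for $p\ne2$, and $h\asymp(n\log n)^{-2/9}$ for $p=2$. With small enough implied constants, the last bound is at most $1/(100n)$. In both cases $\varrho\asymp\lambda(n\log n)^{-\alpha}$.

Give the $\theta_j$ independent priors with density $2\sin^2(\pi\theta_j)$ on $[0,1]$, and call the joint prior density $\varpi$. The square root of each factor is Lipschitz on the line. Hence the squared Hellinger distance between $\varpi$ and its translate by $v$ is at most $C|v|^2=Cc_0^2$. For small $c_0$, the function
$$\min\{\varpi(\theta)f_\theta^{\otimes n},\ \varpi(\theta+v)f_{\theta+v}^{\otimes n}\}$$
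therefore has integral at least $1/2$ over $\theta$ and the data. By (4.14), any estimate of the density at $y$ is at least $\varrho$ away from one of $f_\theta(y)$ and $f_{\theta+v}(y)$. So under the prior
$$E\min\{|\tilde f(y)-f_\theta(y)|,\varrho\}\ge\varrho/4.$$
Integrate over $y\in W$. The resulting loss is at most $\min\{1,\|\tilde f-f_\theta\|_1\}$. Since $\lambda\asymp(\log n)^{-3}$ and $\alpha<1$, (3.3) follows. □

**Proof of Theorem 3.4.** Approximate $f,f'$ by $G,G'$ as in Theorem 3.1, with $\beta=1$. The line splits into $O(L)$ intervals on each of which $G$ and $G'$ are tame. Thus $G-G'$ has constant sign on each of $O(L)$ intervals covering the line up to finitely many points. Integrating over them gives
$$\|f-f'\|_1\le CL\|F-F'\|_\infty+CL^{-1+\delta}.$$
Taking $L\asymp\|F-F'\|_\infty^{-1/2}$ proves (3.4).

For sharpness, use (4.13) with $p=1$, $k=\lceil6\log_2(1/h)\rceil$, and the two parameter vectors $(1,0,1,0,\dots)$ and $(0,1,0,1,\dots)$. Before normalization, the densities differ by $w\,\omega(\tau)E[q(\tau/\chi);\chi>0]$, where $q$ is a square wave of period $2h$ on $(0,2]$. Since $P(\chi=1)\ge0.6$, this difference is at least $0.2w\omega$ in absolute value on $(0,2)$. Since $\omega$ is monotone, its integral over any interval is $O(h^2)$.

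Normalizing, and passing to quadratic statistics, changes the difference by $O(h^2)$ in $L^1$. Thus
$$\|f-f'\|_1\ge ch(\log(1/h))^{-3},\qquad\|F-F'\|_\infty\le Ch^2,$$
which excludes every exponent above $1/2$. □

## 5. Applications

### 5.1 Instrumental-variable estimators and their t ratios

The experiment of Singh, Ullah and Carter (1985, Section 5.1) has a just-identified equation with two endogenous variables and two fixed exogenous variables. The two coefficient estimators and their t ratios are fixed semialgebraic functions of the centring constants and of the ten sample second moments of these variables. Each moment is a polynomial of degree at most two in the disturbances. Hence one value of $D$ serves for every sample size, design and parameter value.

Suppose that the disturbances are jointly log-concave and that the densities in question exist. Theorem 3.2 then gives the rate $n^{-1/3+\delta}$ for each estimator and each t ratio, and $n^{-5/18+\delta}$ for the joint density of the two t ratios. The constants are the same for a tight fit, a loose fit and an irrelevant instrument. No moments of the statistics are needed. The $L^1$ bound controls the error in the probability of every rejection region at once. Theorem 3.3 concerns the whole class, so a particular statistic may admit a faster rate.

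The same reasoning applies to two-stage least squares and limited-information maximum likelihood with a fixed number of regressors. These depend on boundedly many quadratic forms, so the bounds are also uniform in the number of instruments.

### 5.2 Heteroskedastic and heavy-tailed disturbances

Linear maps preserve log-concavity. The results therefore allow any pattern of fixed variances and any linear serial dependence applied to log-concave innovations. With fixed numbers of regressors and instruments, heteroskedasticity-robust t ratios depend on boundedly many sample moments of order at most four, and so they are covered. Statistics built from kernel estimates of the variances are in general not covered, because their complexity need not stay bounded.

Some heavy tails are covered as well. Let $X\in R^T$ have density proportional to $V(x)^{-(T+\nu)}$, where $V>0$ is convex and $\nu\ge1$. This is the class of convex measures of Borell (1974) with parameter $-1/\nu$, and it includes the multivariate Student and Cauchy laws. The density proportional to
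$$t^{\nu-1}\exp\{-tV(x/t)\},\qquad t>0,$$
is log-concave in $(x,t)$, and under it $x/t$ has the law of $X$. After the polynomials are homogenized, a statistic of the form (2.1) in $X$ becomes an algebraic statistic of this log-concave vector. Its complexity depends only on $p$ and $D$. Theorems 3.1 and 3.2 and inequality (3.4) thus hold for these disturbances with the same exponents.
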